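# The Price of an Erased Label in Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator can bias preference data without lying, by withholding the comparisons whose outcome it dislikes. We study linear contextual dueling bandits against an adversary that sees the chosen pair and the true label, and may then erase the label. Di, He and Gu (2025) showed that a *flipped* label costs $\tilde\Theta(d/\kappa)$ regret, where $d$ is the dimension and $\kappa$ is the smallest slope of the link function. We show that an *erased* label costs $\tilde\Theta(\sqrt d/\kappa)$. A one-pass algorithm has regret $\tilde O((d\sqrt T+\sqrt dE+dC)/\kappa)$ over $T$ rounds with $E$ erasures and $C$ flips, without knowing $E$. It responds to each erasure by forgetting part of what it has learned in the erased direction. For $K$ actions per round, constant slopes and $\sqrt{dT}\le E\le T/\sqrt d$, we prove that the minimax regret is $\tilde\Theta(E+\min\{\sqrt dE,(dKT)^{1/4}\sqrt E\})$. For the sigmoid link with parameter radius $B$, where $1/\kappa\approx e^{2B}$, we remove $\kappa$ from every term and show that an erasure costs $\tilde\Theta(B\sqrt d)$.

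## 1 Introduction

Systems that learn from pairwise comparisons often let the annotator skip a query. A strategic annotator can use this option after deciding which answer is better. If an action wins with probability $1/2+\Delta$, suppressing its wins in a $3\Delta$ fraction of the duels makes it lose most of those that remain. Discarding skipped queries is therefore unsafe, even when every submitted label is truthful.

Di, He and Gu (2025) study an adversary that observes the pair and the label and may flip the label. Their algorithm RCDB also handles erasures, because filling in a missing label arbitrarily creates at most one flip. This charges $d/\kappa$ per erasure, the best bound we know of for adversarially chosen contexts. However, it ignores the fact that an erasure is visible. The adversary can in turn erase harmless labels as camouflage, so the value of this visibility is unclear. We ask: *how much cheaper is an erased label than a flipped one?*

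Our contributions are as follows.

- We propose the Forgetting Contextual Dueling Bandit algorithm (FCDB). It pays $\tilde O(\sqrt d/\kappa)$ per erasure and keeps the optimal $\tilde O(d/\kappa)$ per flip. It stores no past data and needs no bound on the number of erasures. A lower bound shows that $\sqrt d$ is optimal up to logarithms.
- We determine how the price depends on the number $K$ of actions. For constant slopes and $\sqrt{dT}\le E\le T/\sqrt d$, it is $\tilde\Theta(1)$ up to $K=E^2/(dT)$. It then grows like $K^{1/4}$ and reaches $\tilde\Theta(\sqrt d)$ at $K=dE^2/T$.
- For the sigmoid link, the known bound per attacked label is $dB/\kappa$, which is exponential in $B$. We prove that the price of an erasure is $\tilde\Theta(B\sqrt d)$.

**Table 1.** Regret bounds up to logarithms. The $K$-action row assumes that the largest and smallest slopes of the link are comparable.

| Work | Setting | Regret |
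|---|---|---|
| Di et al. (2025) | flips | $(d\sqrt T+dC)/\kappa$ |
| **Theorem 5.3** | erasures and flips | $(d\sqrt T+\sqrt dE+dC)/\kappa$ |
| **Theorem 5.6** | erasures, $K$ actions | $(K^{1/4}\sqrt{dT}+(dKT)^{1/4}\sqrt E+E)/\kappa$ |
| Zhang et al. (2026) | sigmoid, no attack | $d\sqrt{BT}+d^2B^2/\kappa^2$ |
| Di et al. (2025) | sigmoid, flips | $dB^{3/2}\sqrt T+dBC/\kappa+d^2B^2/\kappa^2$ |
| **Theorem 6.1** | sigmoid, erasures | $dB\sqrt T+B^{3/2}\sqrt{dT}+B\sqrt dE$ |

**Notation.** For a positive definite $\Sigma$, let $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and let $\Pi_\Sigma$ be the projection onto the parameter set $\Theta$ in this norm. Logarithms are natural. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. Ties are broken by a fixed rule.

## 2 Related Work

**Bandits with Corruption.** Against an adversary that sees the action, a unit of corruption costs $\tilde\Theta(d)$ in linear bandits (Bogunovic et al., 2021; He et al., 2022). We use the uncertainty weights that He et al. introduced and Di et al. (2025) carried over to duels. Kim et al. (2026) combine these weights with a one-pass estimator, and our treatment of flips parallels theirs. Liu et al. (2024) obtain the price $\sqrt d$ against a weaker adversary, which commits before seeing the action. Our adversary sees both the action and the outcome.

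**Bandits with Missing Feedback.** Guinet et al. (2022) study random censoring whose probability depends on the action. Lancewicki et al. (2021) handle reward-dependent delays in multi-armed bandits by imputing extreme values. Oh (2026) treats delayed duels with the weights used for flips and pays a factor $d$ for both. Closest in spirit, Schlisselberg et al. (2026) find a $\sqrt d$ penalty for loss-dependent delays in linear bandits with a fixed action set. Here the action sets change adversarially and the link is nonlinear.

**Dueling Bandits.** The linear contextual model follows Saha (2021) and Bengs et al. (2022), and our pair-selection rule is the one in Di et al. (2025). For the sigmoid link, Zhang et al. (2026) improve the leading term but retain an exponential additive term. Chen et al. (2025) obtain sample complexity polynomial in the reward range for i.i.d. contexts and honest labels.

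**Techniques.** We build on the online Newton step (Hazan et al., 2007; Zhang et al., 2016). Directional forgetting is a classical way to track drifting parameters (Kulhavý, 1987), and Gangadharaiah and Narayanaswamy (2026) use a related idea for drifting preferences. To our knowledge, its use to cancel selection bias is new. Section 5.2 adapts the repair experts and uncertainty bonuses of Jin (2026), who proved the rate $K^{1/4}\sqrt{dT}$ for uncorrupted linear bandits. Exponential weights for duels go back to Dudík et al. (2015) and Gajane et al. (2015). Our lower bounds use nearly orthogonal actions, as in Lattimore et al. (2020).

## 3 Preliminaries

Throughout, $T\ge\max\{d,2\}$ and $B\ge1$. We identify each action with its feature vector in the current context. In round $t$ the environment reveals a compact set $A_t$, which may depend on the past. The learner chooses $a_t,b_t\in A_t$. A label $l_t\in\{0,1\}$ is then drawn, and it equals $1$ with conditional probability $\sigma(r(a_t)-r(b_t))$.

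**Assumption 3.1.** Each $A_t$ lies in the unit ball of $\mathbb R^d$. The reward is $r(a)=\langle a,\theta^*\rangle$ for some $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le B\}$.

**Assumption 3.2.** The known link $\sigma:\mathbb R\to[0,1]$ satisfies $\sigma(z)+\sigma(-z)=1$, and $0<\kappa\le\dot\sigma\le L$ on $[-2B,2B]$.

Necessarily $\kappa\le1/(4B)$. Enlarging $L$ if needed, we take $L\ge1/(4B)$. The linear link $\sigma(z)=1/2+z/(4B)$ on $[-2B,2B]$ has $L=\kappa$. The sigmoid has $L=1/4$, and $L/\kappa=O(1)$ when $B=O(1)$.

The adversary knows $\theta^*$ and sees everything that has happened, including $l_t$ and the learner's coin tosses. It then shows the learner either $o_t=l_t$ or $o_t=\bot$. It erases at most $E\le T$ labels. In Sections 4 and 5.1 it may also show $o_t=1-l_t$ in at most $C$ rounds, where $C$ is known. Elsewhere $C=0$.

The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{gap}_t(a_t,b_t),\qquad \mathrm{gap}_t(a,b)=2\max_{A_t}r-r(a)-r(b).$$
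For a confidence level $\delta\in(0,1)$, set
$$\iota=\log\frac{1+4B^2T}{\delta},\qquad \beta=4\sqrt{d\iota},\qquad S=\sqrt{5d\iota T}+5\iota\,(2d+E+\sqrt dC).$$
Since $T\ge d$, we have $\beta S=O(\iota^{3/2}(d\sqrt T+\sqrt dE+dC))$.

## 4 Algorithm

All our algorithms use the following estimator. Its input $\nu_t\in(0,1]$ is a lower bound on the relevant slope of the link.

> **Algorithm 1: Newton step with forgetting**
>
> Start from $\theta_1=0$ and $\Sigma_1=I/B^2$. Given $(x_t,\nu_t,o_t)$, do nothing if $x_t=0$. Otherwise:
>
> 1. Let $E_t$ be the number of erasures processed so far. With $\sqrt d/0=\infty$, set
> $$s_t=\|x_t\|_{\Sigma_t^{-1}},\quad \eta_t=\frac d{2d+E_t},\quad \alpha_t=\min\Big\{\eta_t,\frac{\sqrt d}C\Big\},\quad w_t=\min\Big\{\nu_t,\frac{\alpha_t}{s_t}\Big\}.$$
> 2. If $o_t\neq\bot$, **learn**:
> $$\Sigma_{t+1}=\Sigma_t+\nu_tw_tx_tx_t^\top,\qquad \theta_{t+1}=\Pi_{\Sigma_{t+1}}\big(\theta_t-w_t(\sigma(\langle x_t,\theta_t\rangle)-o_t)\Sigma_{t+1}^{-1}x_t\big).$$
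> 3. If $o_t=\bot$, **forget**:
> $$\Sigma_{t+1}=\Sigma_t-\eta_tx_tx_t^\top/s_t^2,\qquad \theta_{t+1}=\theta_t.$$

The matrix stays positive definite, because $x_tx_t^\top\preceq s_t^2\Sigma_t$ and $\eta_t\le1/2$. We put $s_t=w_t=0$ when $x_t=0$. Pairs are selected by
$$\mathrm{Pair}(A,\theta,\Sigma,\rho)=\arg\max_{a,b\in A}\ \langle a+b,\theta\rangle+\rho\|a-b\|_{\Sigma^{-1}}.$$

> **Algorithm 2: FCDB**
>
> In round $t$, play $(a_t,b_t)=\mathrm{Pair}(A_t,\theta_t,\Sigma_t,\beta)$ and pass $(a_t-b_t,\kappa,o_t)$ to Algorithm 1.

To see why forgetting helps, consider the potential $\|\theta_t-\theta^*\|_{\Sigma_t}^2$, which must stay below $\beta^2\approx d$. Let $z_t=\langle x_t,\theta_t-\theta^*\rangle$. A wrong or missing gradient changes the potential by up to $2w_t|z_t|\le2\alpha_t|z_t|/s_t$. The ratio $|z_t|/s_t$ can be as large as $\beta$. Weighting alone therefore calls for $\alpha_t\approx\sqrt d/E$.

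Forgetting lowers the potential by $\eta_tz_t^2/s_t^2$. This amount is large exactly when the missing gradient matters, and the net damage is at most
$$2\eta_t|z_t|/s_t-\eta_tz_t^2/s_t^2\le\eta_t .$$
We can thus afford the larger threshold $\alpha_t\approx d/E$. All the forgetting together lowers $\log\det\Sigma_t$ by only $O(d\log T)$.

**Computational Complexity.** Each round takes $O(d^2)$ arithmetic operations, one projection onto a ball, and one call to the pair-selection oracle that RCDB also uses. The memory is $O(d^2)$.

## 5 Main Results

### 5.1 Arbitrary Action Sets

We state the guarantees for Algorithm 1 in a form that also serves the later sections. In each round, $x_t\in\{a_t-b_t,0\}$ and $\nu_t$ are fixed before $l_t$ is drawn. Call $\nu_t$ *valid* if $\|\theta_t-\theta^*\|_{\Sigma_t}\le\beta$ implies
$$\big(\sigma(\langle x_t,\theta_t\rangle)-\sigma(\langle x_t,\theta^*\rangle)\big)z_t\ge\nu_tz_t^2,\qquad z_t=\langle x_t,\theta_t-\theta^*\rangle .$$
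The choice $\nu_t=\kappa$ is always valid.

We also allow *repairs* at the start of a round. A repair moves the iterate within $\Theta$, using the past, $A_t$ and possibly $\theta^*$. Below, $\theta_t$ denotes the iterate after the repairs of round $t$. FCDB makes none.

**Lemma 5.1.** Suppose that every $\nu_t$ is valid and that no repair increases $\|\cdot-\theta^*\|^2_{\Sigma_t}$. Let $D_t$ be the total decrease in this quantity caused by repairs in rounds $1,\dots,t$. With probability at least $1-\delta$,
$$\|\theta_t-\theta^*\|_{\Sigma_t}^2+D_t\le\beta^2\quad\text{for all }t\le T.$$

**Lemma 5.2.** On every trajectory and for every $\gamma>0$,
$$\sum_{t=1}^T\min\{1,\gamma\nu_ts_t\}\le E+5d\iota+\gamma S.$$

Both lemmas are proved in Appendix B. They yield our first main result. The theorems of this section are proved in Appendix A.

**Theorem 5.3.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, FCDB satisfies
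$$\mathrm{Regret}(T)\le\frac{E+5d\iota+2\beta S}{\kappa}=O\Big(\iota^{3/2}\,\frac{d\sqrt T+\sqrt dE+dC}{\kappa}\Big).$$

The next theorem gives a lower bound for every number of actions.

**Theorem 5.4.** Let $K\ge2$, $1\le E\le T/\sqrt d$ and $\bar d=\lfloor d/\lceil16\log T\rceil\rfloor$. For every link satisfying Assumption 3.2 and every algorithm, there is an instance with at most $E$ erasures and no flips such that
$$\mathbb E[\mathrm{Regret}(T)]=\Omega\Big(\frac{E+\min\{\sqrt{\bar d}E,\ (\bar dKT)^{1/4}\sqrt E\}}{L}\Big).$$
The action sets have at most $K$ elements and are fixed in advance.

For $K=T$ this is $\Omega(\sqrt{d/\log T}\,E/L)$. Di et al. (2025) prove the lower bound $\Omega((d\sqrt T+dC)/\kappa)$ for the linear link when $T\ge\max\{d^2,dC\}$. Hence all three terms of Theorem 5.3 are optimal up to logarithms.

### 5.2 Finite Number of Actions

When $|A_t|\le K$, we match Theorem 5.4 by aggregating experts. In each round, expert $i$ proposes a pair $(a_t^i,b_t^i)$ and a bonus $\chi_t^i\in[0,1]$. An action is penalized only when it is *seen* to lose, so erasures cannot make a good expert look bad.

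> **Algorithm 3: Aggregation**
>
> The input is a family of at most $e^H$ experts, with $H>0$, whose proposals involve at most $K\ge2$ actions per round. Let $\lambda=\sqrt{2H/(5KT)}$. In round $t$:
>
> 1. Set $\pi_t(i)\propto\exp(-\lambda\sum_{j<t}Y_j^i)$. Let $P_t$ be the law of a uniformly chosen member of the pair of an expert drawn from $\pi_t$.
> 2. Toss a fair coin. On heads, draw $i_t\sim\pi_t$, play its pair, and set $x_t=a_t-b_t$. On tails, draw $a_t,b_t\sim P_t$ independently and set $x_t=0$.
> 3. For each proposed action and each expert, set
> $$\hat\ell_t(a)=\frac{2\cdot\mathbf 1\{\text{tails},\,a_t=a,\,o_t=0\}}{P_t(a)},\qquad Y_t^i=\frac{\hat\ell_t(a_t^i)+\hat\ell_t(b_t^i)}2+1-\chi_t^i .$$

**Lemma 5.5.** Let $(a_t^\circ,b_t^\circ,\chi_t^\circ)$ be determined by $\theta^*$, the past and $A_t$. Suppose that on every trajectory, some expert makes exactly these proposals in all rounds. Suppose also that, with probability at least $1-1/T$,
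$$\min\{1,\tfrac L2\,\mathrm{gap}_t(a_t^\circ,b_t^\circ)\}\le\chi_t^\circ+1/T\quad\text{for all }t. \tag{1}$$
Then, with $\kappa_0=\inf_{0<z\le2B}(\sigma(z)-1/2)/z\ge\kappa$,
$$\mathbb E[\mathrm{Regret}(T)]\le\frac2{\kappa_0}\Big(\sqrt{10KTH}+2E+2+2\,\mathbb E\sum_{t:\text{ heads}}\chi_t^{i_t}\Big).$$

Following Jin (2026), our experts guess a short list of repairs and then use a radius $\tau$ in place of $\beta$. Set
$$\delta=1/T,\qquad \tau^2=\frac{\kappa\beta\sqrt{KT}}{LS},\qquad m=\lfloor\beta^2/\tau^2\rfloor .$$
An expert is a list of at most $m$ triples $(t,j,j')$, ordered by $t$. It runs its own copy of Algorithm 1 on the common inputs $(x_t,\kappa,o_t)$, so all experts share $\Sigma_t$. The triple $(t,j,j')$ tells it to make, in round $t$, the repair
$$\theta\leftarrow\Pi_{\Sigma_t}\big(\theta-\tau\Sigma_t^{-1}x/\|x\|_{\Sigma_t^{-1}}\big), \tag{2}$$
where $x$ is the $j$-th action of $A_t$ minus the $j'$-th. The repair is skipped if $x$ is zero or undefined. The expert then proposes $(a,b)=\mathrm{Pair}(A_t,\theta,\Sigma_t,\tau)$ with bonus $\min\{1,L\tau\|a-b\|_{\Sigma_t^{-1}}\}$. There are at most $(1+K^2T)^m$ experts, so we take $H=\beta^2\tau^{-2}\log(1+K^2T)$.

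**Theorem 5.6.** If $|A_t|\le K$ for all $t$ and $E$ is known, this algorithm satisfies
$$\mathbb E[\mathrm{Regret}(T)]=\tilde O\Big(\frac{\sqrt{L/\kappa}\,\big(K^{1/4}\sqrt{dT}+(dKT)^{1/4}\sqrt E\big)+E}{\kappa}\Big).$$

When $E\ge\sqrt{dT}$, the terms involving $E$ dominate in both Theorem 5.3 and Theorem 5.6. Taking the better algorithm and comparing with Theorem 5.4 gives the minimax rate.

**Corollary 5.7.** If $L/\kappa=O(1)$ and $\sqrt{dT}\le E\le T/\sqrt d$, then for every $K\ge2$ the minimax expected regret is
$$\tilde\Theta\Big(\frac{E+\min\{\sqrt dE,\ (dKT)^{1/4}\sqrt E\}}{\kappa}\Big).$$

## 6 Improved Results for the Sigmoid Link

Now let $\sigma(z)=1/(1+e^{-z})$, so that $1/\kappa\ge e^{2B}$. Di et al. (2025) remove $\kappa$ from their leading term. It remains in their corruption term, which they attribute to attacks on duels where the link is flat. An erasing adversary can attack these duels too, by suppressing the rare upsets that reveal the size of a large gap. Nevertheless, no exponential factor is needed.

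### 6.1 Key Ideas of the Algorithm

We update the estimator only on duels that it predicts to be close. Split $A_t$ into the bands
$$A_{t,j}=\{a\in A_t:\ j\le\langle a,\theta_t\rangle\le j+1\},\qquad \lfloor-B\rfloor\le j\le\lfloor B\rfloor .$$
Each nonempty band nominates the pair $(a,b)=\mathrm{Pair}(A_{t,j},\theta_t,\Sigma_t,\beta)$ with bonus $\min\{1,\beta\|a-b\|_{\Sigma_t^{-1}}\}$. At most $8B$ actions are nominated. Algorithm 3 chooses among them using wins and losses alone, so it never has to estimate a large gap.

The experts are the points of a $1/T$-net of $\Theta$ of size at most $(1+2BT)^d$. Expert $\theta$ finds a maximizer $a$ of $\langle\cdot,\theta\rangle$ on $A_t$ and proposes the nomination of band $\lfloor\langle a,\theta_t\rangle\rfloor$.

The algorithm FCDB-S is Algorithm 3 with these experts, $\delta=1/T$, $K=8B$ and $H=d\iota$. It runs a single copy of Algorithm 1, with
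$$\nu_t=\frac1{10(1+\beta s_t)} .$$

### 6.2 Theoretical Results

**Theorem 6.1.** For the sigmoid link, and without knowledge of $E$, FCDB-S satisfies
$$\mathbb E[\mathrm{Regret}(T)]=\tilde O\big(dB\sqrt T+B^{3/2}\sqrt{dT}+B\sqrt dE\big).$$

**Theorem 6.2.** For the sigmoid link, every $E\ge1$ and every algorithm, there is an instance with a fixed finite action set and at most $E$ erasures such that
$$\mathbb E[\mathrm{Regret}(T)]=\Omega\big(\min\{T,B\sqrt dE\}/\log^{3/2}T\big).$$

The proofs are in Appendix C.

**Remark 6.3.** The minimax regret is thus $\tilde\Theta(B\sqrt dE)$ for $\sqrt{(d+B)T}\le E\le T/(B\sqrt d)$. The factors $B$ and $\sqrt d$ multiply because of saturation. With upsets erased, the learner cannot tell whether a group of actions trails the leader by $\log d$ or by $B$. It must search the group for about $\sqrt dE$ rounds, and each of these rounds may cost $B$.

## 7 Conclusion

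Against an adversary that sees both the pair and the label, an erasure is cheaper than a flip by a factor of $\sqrt d$, up to logarithms. One forgetting step per erasure achieves this saving. The price falls further when there are few actions, and it is linear in the reward scale for the sigmoid link.

**Limitations and Future Work.** The algorithms behind Theorems 5.6 and 6.1 enumerate exponentially many experts, and it is open whether efficient algorithms attain the same rates. We do not claim that the $E$-independent terms of Theorem 6.1 are optimal in $B$. Our lower bounds lose powers of $\log T$, so they do not settle the price when $d$ is fixed and $T\to\infty$.

## References

- Bengs, Saha, Hüllermeier (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. ICML.
- Bogunovic, Losalka, Krause, Scarlett (2021). Stochastic linear bandits robust to adversarial attacks. AISTATS.
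- Chen, Chen, Sun, Zhang (2025). Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Di, He, Gu (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. ICML. arXiv:2404.10776.
- Dudík, Hofmann, Schapire, Slivkins, Zoghi (2015). Contextual dueling bandits. COLT.
- Gajane, Urvoy, Clérot (2015). A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML.
- Gangadharaiah, Narayanaswamy (2026). PEARL: Prediction error-adaptive regularized learning for selective forgetting under partial preference drift. arXiv:2611.05842.
- Guinet, Amin, Jaillet (2022). Effective dimension in bandit problems under censorship. NeurIPS.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
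- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kim, Lee, Yun (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Kulhavý (1987). Restricted exponential forgetting in real-time identification. Automatica.
- Lancewicki, Segal, Koren, Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. ICML.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Liu, Tajdini, Wagenmaker, Wei (2024). Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533.
- Oh (2026). Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752.
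- Saha (2021). Optimal algorithms for stochastic contextual preference bandits. NeurIPS.
- Schlisselberg, Zhang, Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Zhang, Li, Di, Zhang, Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhang, Yang, Jin, Xiao, Zhou (2016). Online stochastic linear optimization under one-bit feedback. ICML.

## A Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.3

On the event of Lemma 5.1, the Cauchy–Schwarz inequality verifies the hypothesis of Lemma D.1 with $\rho=\beta$. Hence $\mathrm{gap}_t(a_t,b_t)\le2\beta s_t$. Every gap is also at most $4B\le1/\kappa$, so
$$\kappa\,\mathrm{gap}_t(a_t,b_t)\le\min\{1,2\beta\kappa s_t\}.$$
Apply Lemma 5.2 with $\nu_t=\kappa$ and $\gamma=2\beta$. ∎

### A.2 Proof of Theorem 5.4

**The term $E$.** Let $A_t=\{e_1,-e_1\}$ and let $\theta^*=\pm Be_1$ with a uniform sign. Erase the first $E$ labels. In these rounds each chosen action is wrong with probability $1/2$, at cost $2B$. The expected regret is therefore at least
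$$2BE\ge E/(2L). \tag{3}$$

**Parameters.** Put $R=\sqrt{\bar d}E\le T$. The remaining term is $\min\{R,(R\sqrt{KT})^{1/2}\}$. It is the same for all $K\ge T$, so assume $K\le T$. If $\bar d=0$ or $R>\bar d\sqrt{KT}$, it is at most $E$, and (3) suffices. Otherwise let $c_0=1/200$ and
$$h=\Big\lceil\frac R{\sqrt{KT}}\Big\rceil,\quad n=\Big\lfloor\frac Th\Big\rfloor,\quad \mu=\frac1{2\sqrt{\lfloor\bar d/h\rfloor}},\quad \epsilon=\frac{c_0R}{T\sqrt h},\quad \Delta=\frac\epsilon L,\quad q=4\mu\epsilon .$$
Then $1\le h\le\bar d$, $hn\ge T/2$, $\epsilon\le c_0$ and $\mu\le\min\{1/2,\sqrt{h/\bar d}\}$. It follows that
$$\Delta\sqrt h\le B,\qquad \epsilon^2n/K\le c_0^2,\qquad qT\le4c_0E. \tag{4}$$

**Instance.** Take $h$ orthogonal subspaces, each of dimension $\lfloor\bar d/h\rfloor\lceil16\log T\rceil$. By Lemma D.3, subspace $j$ contains unit vectors $v_{j,1},\dots,v_{j,K}$ whose pairwise inner products are at most $\mu$ in absolute value. These vectors form the action set during phase $j$, which lasts $n$ rounds. Any leftover rounds have action set $\{0\}$.

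Let $\theta^*=\Delta\sum_jv_{j,I_j}$, with independent uniform indices $I_j$. By (4), $\theta^*\in\Theta$. In phase $j$, action $I_j$ has reward $\Delta$ and the others have rewards in $[-\mu\Delta,\mu\Delta]$.

**Adversary.** Ignore the budget for now. Let $p$ be the probability that $l_t=1$. Put $\tilde p=p$ if the duel involves the best action, and $\tilde p=1/2$ otherwise. In both cases $|p-\tilde p|\le2\mu\epsilon=q/2$ and $|\tilde p-1/2|\le2\epsilon$.

The adversary keeps a label $1$ with probability $(\tilde p-q/2)/p$, and a label $0$ with probability $(1-\tilde p-q/2)/(1-p)$. Both numbers lie in $[0,1]$. The law of $o_t$ on $(1,0,\bot)$ is then
$$Q=(\tilde p-q/2,\ 1-\tilde p-q/2,\ q).$$
Unless the best action is played, $Q$ equals $Q_0=(\frac{1-q}2,\frac{1-q}2,q)$. The first two entries of $Q$ are always at least $1/4$, so
$$\mathrm{KL}(Q_0\|Q)\le\chi^2(Q_0\|Q)\le32\epsilon^2 .$$

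**Regret.** Fix a phase $j$ and the history before it, which is independent of $I_j$. Let $N_i$ count the plays of action $i$ in the phase, so that $\sum_iN_i=2n$. Let $\mathbb P_i$ be the law of the phase given $I_j=i$. Let $\mathbb P_0$ be its law when all observations are drawn from $Q_0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le32\epsilon^2\,\mathbb E_0N_i$. By Pinsker's inequality, Jensen's inequality and (4),
$$\frac1K\sum_i\mathbb E_iN_i\le\frac{2n}K+2n\sqrt{\frac{32\epsilon^2n}K}\le\frac{3n}2 .$$
So at least $n/2$ plays per phase are suboptimal in expectation, and each costs at least $\Delta/2$. The expected regret is at least $hn\Delta/4\ge T\Delta/8$.

**Budget.** Now let the adversary stop after $E$ erasures. The run changes only if the unrestricted adversary erases more than $E$ labels. By Markov's inequality and (4), this has probability at most $4c_0$. The regret never exceeds $3T\Delta$, so its expectation is still at least
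$$T\Delta\Big(\frac18-12c_0\Big)\ge\frac{T\Delta}{16}=\frac{c_0R}{16L\sqrt h}.$$
Finally, $h\le\max\{1,2R/\sqrt{KT}\}$, and some value of $(I_1,\dots,I_h)$ attains at least the average. ∎

### A.3 Proof of Theorem 5.6

Define a reference copy $\theta^\circ$ of the estimator that knows $\theta^*$. At the start of round $t$, it looks for $x\in A_t-A_t$ with
$$\langle x,\theta^\circ-\theta^*\rangle>\tau\|x\|_{\Sigma_t^{-1}}. \tag{5}$$
While such an $x$ exists and it has made fewer than $m$ repairs in total, it applies (2) with this $x$. It then makes a proposal as an expert would. On every trajectory it agrees with the expert whose list consists of the repairs it made.

Each of these repairs lowers $\|\theta^\circ-\theta^*\|_{\Sigma_t}^2$ by at least
$$2\tau\langle x,\theta^\circ-\theta^*\rangle/\|x\|_{\Sigma_t^{-1}}-\tau^2\ge\tau^2 ,$$
so Lemma 5.1 applies to the reference copy. On the event of that lemma, no $x$ satisfies (5) once the repairs of a round are finished. This is clear if fewer than $m$ repairs have been made. After $m$ repairs, $\|\theta_t^\circ-\theta^*\|^2_{\Sigma_t}\le\beta^2-m\tau^2<\tau^2$, which rules out (5) by Cauchy–Schwarz.

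Since $A_t-A_t$ is symmetric, Lemma D.1 gives $\mathrm{gap}_t(a_t^\circ,b_t^\circ)\le2\tau\|a_t^\circ-b_t^\circ\|_{\Sigma_t^{-1}}$. This proves (1). Lemma 5.5, together with Lemma 5.2 for $\gamma=L\tau/\kappa$, yields
$$\mathbb E[\mathrm{Regret}(T)]\le\frac2\kappa\Big(\frac\beta\tau\sqrt{10KT\log(1+K^2T)}+\frac{2L\tau S}\kappa+4E+10d\iota+2\Big).$$
By the choice of $\tau$,
$$\frac\beta\tau\sqrt{KT}=\frac{L\tau S}\kappa=\Big(\frac L\kappa\,\beta S\sqrt{KT}\Big)^{1/2}.$$
The claim follows from $\beta S=\tilde O(d\sqrt T+\sqrt dE)$ and $d\le\sqrt{dT}$. ∎

## B Proof of Lemmas 5.1, 5.2 and 5.5

Let $\mathcal L$ and $\mathcal F$ be the sets of rounds in which Algorithm 1 learns and forgets, and put $p_t=\nu_tw_ts_t^2$. We first show that
$$\sum_{t\in\mathcal F}\eta_t\le d\iota,\qquad \sum_{t\in\mathcal L}\log(1+p_t)\le3d\iota. \tag{6}$$
The first sum is at most $\sum_{j=0}^{T-1}d/(2d+j)\le d\log(T+1)$. For the second, learning multiplies $\det\Sigma_t$ by $1+p_t$, and forgetting multiplies it by $1-\eta_t\ge e^{-2\eta_t}$. Also $\Sigma_{T+1}\preceq(B^{-2}+4T)I$. Therefore
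$$\sum_{t\in\mathcal L}\log(1+p_t)-2\sum_{t\in\mathcal F}\eta_t\le\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le d\iota ,$$
which proves (6).

### B.1 Proof of Lemma 5.1

Let $\Psi_t=\|\theta_t-\theta^*\|^2_{\Sigma_t}$. Let $\Psi_t'$ be the same quantity after the update of round $t$ and before any further repair. Thus $\Psi_{t+1}+D_{t+1}=\Psi_t'+D_t$. Using the true label, whether or not it is observed, define
$$\xi_t=\nu_tw_tz_t^2-2w_t\big(\sigma(\langle x_t,\theta_t\rangle)-l_t\big)z_t .$$

**Learning rounds.** Let $g_t=\sigma(\langle x_t,\theta_t\rangle)-o_t\in[-1,1]$. Projection does not increase the distance to $\theta^*$, so
$$\Psi_t'\le\Psi_t+\nu_tw_tz_t^2-2w_tg_tz_t+w_t^2\|x_t\|^2_{\Sigma_{t+1}^{-1}} .$$
By the Sherman–Morrison formula and $w_t\le\nu_t$, the last term is
$$\frac{w_t^2s_t^2}{1+p_t}\le\frac{p_t}{1+p_t}\le\log(1+p_t).$$
Let $c_t$ indicate a flip. Since $w_t|z_t|\le w_ts_t\sqrt{\Psi_t}\le\alpha_t\sqrt{\Psi_t}$,
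$$\Psi_t'\le\Psi_t+\xi_t+\log(1+p_t)+2c_t\alpha_t\sqrt{\Psi_t}. \tag{7}$$

**Forgetting rounds.** Here $\Psi_t'=\Psi_t-\eta_tz_t^2/s_t^2$. Whatever the erased label was, $w_t\le\eta_t/s_t$ gives
$$\xi_t\ge-2\eta_t|z_t|/s_t\ge-\eta_t-\eta_tz_t^2/s_t^2 .$$
Hence
$$\Psi_t'\le\Psi_t+\xi_t+\eta_t. \tag{8}$$

**Noise.** The term $\xi_t$ appears in both (7) and (8), so the adversary cannot select which noise terms enter the sum. Let $\zeta_t=l_t-\sigma(r(a_t)-r(b_t))$ and
$$M_t=\sum_{j\le t}\big(2\zeta_jw_jz_j-w_j^2z_j^2\big).$$
The product $w_tz_t$ is fixed before $l_t$ is drawn, and $\zeta_t$ is conditionally centered in an interval of length one. By Hoeffding's lemma, $e^{2M_t}$ is a supermartingale. Ville's inequality shows that, with probability at least $1-\delta$, $M_t\le\iota/2$ for all $t$. Work on this event.

**Induction.** We have $\Psi_1+D_1=\|\theta^*\|_2^2/B^2\le1$. Suppose that $\Psi_j\le\beta^2$ for all $j\le t$. Validity of $\nu_j$ and $w_j\le\nu_j$ give
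$$\xi_j\le2\zeta_jw_jz_j-\nu_jw_jz_j^2\le2\zeta_jw_jz_j-w_j^2z_j^2 .$$
Sum (7) and (8), and use (6) and $\sum_jc_j\alpha_j\le\sqrt d$. This gives
$$\Psi_{t+1}+D_{t+1}\le1+\iota/2+3d\iota+d\iota+2\sqrt d\,\beta\le16d\iota=\beta^2 .\qquad∎$$

### B.2 Proof of Lemma 5.2

Since $\min\{1,p\}\le\log(1+p)/\log2$, (6) gives $\sum_{t\in\mathcal L}\min\{1,p_t\}\le5d\iota$. Forgetting rounds contribute at most $E$ to the sum in the lemma. Learning rounds with $p_t\ge1$ contribute at most $5d\iota$.

In the other learning rounds, $p_t=\min\{(\nu_ts_t)^2,\alpha_t\nu_ts_t\}$, so $\nu_ts_t\le\sqrt{p_t}+p_t/\alpha_t$. Moreover, $1/\alpha_t\le(2d+E+\sqrt dC)/d$. By Cauchy–Schwarz, the sum of $\nu_ts_t$ over these rounds is at most
$$\sqrt{5d\iota T}+5\iota(2d+E+\sqrt dC)=S.\qquad∎$$

### B.3 Proof of Lemma 5.5

Let $\mathbb E_t$ condition on the past and $A_t$. For $a\in A_t$, put $\ell_t(a)=\sum_bP_t(b)\,\sigma(r(b)-r(a))$. Symmetry of the link gives $\sum_aP_t(a)\ell_t(a)=1/2$.

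**The learner's loss.** We have
$$\sum_aP_t(a)\hat\ell_t(a)=2\cdot\mathbf 1\{\text{tails},o_t=0\}\ge2\cdot\mathbf 1\{\text{tails},l_t=0\}-2\cdot\mathbf 1\{o_t=\bot\}.$$
Writing $\bar\chi_t=\sum_i\pi_t(i)\chi_t^i$, we obtain
$$\mathbb E_t\sum_i\pi_t(i)Y_t^i\ge\tfrac32-2\,\mathbb P_t(o_t=\bot)-\bar\chi_t. \tag{9}$$

**The reference loss.** The event $o_t=0$ implies $l_t=0$, so $\mathbb E_t\hat\ell_t(a)\le\ell_t(a)$ for every proposed action. Let $a_t^*$ be optimal in $A_t$. Then
$$\ell_t(a)\le\ell_t(a_t^*)+\min\{1,L(r(a_t^*)-r(a))\}.$$
For either outcome of the coin, a uniformly chosen member of the played pair has law $P_t$. Hence
$$\ell_t(a_t^*)\le\tfrac12-\kappa_0\sum_bP_t(b)\big(r(a_t^*)-r(b)\big)=\tfrac12-\tfrac{\kappa_0}2\,\mathbb E_t\,\mathrm{gap}_t(a_t,b_t).$$
Let $Y_t^\circ$ be the loss assigned to the reference proposal. That proposal is fixed before the coin is tossed, so concavity of $\min\{1,\cdot\}$ gives
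$$\mathbb E_tY_t^\circ\le\tfrac32-\tfrac{\kappa_0}2\,\mathbb E_t\,\mathrm{gap}_t(a_t,b_t)+\Big[\min\{1,\tfrac L2\mathrm{gap}_t(a_t^\circ,b_t^\circ)\}-\chi_t^\circ\Big]. \tag{10}$$
Each bracket is at most $1$. By (1), the brackets sum to at most $2$ in expectation.

**Second moments.** Since $\mathbb E_t\hat\ell_t(a)^2\le2/P_t(a)$,
$$\mathbb E_t\sum_i\pi_t(i)(Y_t^i)^2\le2\sum_aP_t(a)\,\mathbb E_t\hat\ell_t(a)^2+2\le4K+2\le5K .$$

On every trajectory, $\min_i\sum_tY_t^i\le\sum_tY_t^\circ$. Lemma D.2 therefore gives
$$\mathbb E\sum_t\Big(\sum_i\pi_t(i)Y_t^i-Y_t^\circ\Big)\le\frac H\lambda+\frac{5\lambda KT}2=\sqrt{10KTH}.$$
Insert (9) and (10), and use $\mathbb E\sum_t\bar\chi_t=2\,\mathbb E\sum_{t:\text{ heads}}\chi_t^{i_t}$. ∎

## C Proof of Theorems in Section 6

### C.1 Proof of Theorem 6.1

We first check that $\nu_t$ is valid. If $x_t\ne0$, the two actions lie in one band, so $|\langle x_t,\theta_t\rangle|\le1$. If also $\|\theta_t-\theta^*\|_{\Sigma_t}\le\beta$, then $|z_t|\le\beta s_t$. The sigmoid is increasing and has slope at least $1/10$ on $[-2,2]$. Therefore
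$$\big|\sigma(\langle x_t,\theta_t\rangle)-\sigma(\langle x_t,\theta^*\rangle)\big|\ge\frac{\min\{1,|z_t|\}}{10}\ge\frac{|z_t|}{10(1+|z_t|)}\ge\nu_t|z_t| .$$
The difference on the left has the sign of $z_t$, so $\nu_t$ is valid and Lemma 5.1 applies.

Take as reference the net point closest to $\theta^*$. The band that it selects contains an action with reward at least $\max_{A_t}r-2/T$. On the event of Lemma 5.1, Lemma D.1 applied to this band gives
$$\mathrm{gap}_t(a_t^\circ,b_t^\circ)\le2\beta\|a_t^\circ-b_t^\circ\|_{\Sigma_t^{-1}}+4/T .$$
Since $L=1/4$, condition (1) holds.

On heads,
$$\chi_t^{i_t}=\min\{1,\beta s_t\}\le\min\Big\{1,\frac{2\beta s_t}{1+\beta s_t}\Big\}=\min\{1,20\beta\nu_ts_t\}.$$
By Lemma 5.2, these bonuses sum to at most $E+5d\iota+20\beta S$. Concavity of $\sigma$ on $[0,\infty)$ gives $\kappa_0\ge(\sigma(2)-1/2)/(2B)\ge1/(6B)$. Lemma 5.5 now yields
$$\mathbb E[\mathrm{Regret}(T)]\le12B\big(\sqrt{80Bd\iota T}+4E+10d\iota+2+40\beta S\big).\qquad∎$$

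### C.2 Proof of Theorem 6.2

If $d\le2$, the bound $2BE$ in (3) suffices. For $d\ge3$, let
$$\Delta=\log d\ge1,\qquad K=16T,\qquad \mu=\sqrt{\frac{4\log K}{d-1}},\qquad q=2\mu\Delta .$$
If $q>1/2$, then $\sqrt d=O(\log^{3/2}T)$, and (3) again suffices. If $B<3\Delta$, apply Theorem 5.4 with $T$ actions and budget $\min\{E,\lfloor T/\sqrt d\rfloor\}$. Its instance then has a fixed action set and forces regret $\Omega(\min\{T,\sqrt dE\}/\sqrt{\log T})$. This suffices because $B<3\log T$. So assume $B\ge3\Delta$ and $q\le1/2$, which implies $\mu\le1/4$.

**Instances.** The actions are $e_1$ and $K$ unit vectors $v_1,\dots,v_K$ orthogonal to $e_1$, with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$ (Lemma D.3). Consider the parameters
$$\theta^{(0)}=Be_1,\qquad \theta^{(i)}=\Delta e_1+2\Delta v_i\quad(1\le i\le K),$$
which all lie in $\Theta$. Under $\theta^{(0)}$, every play of a vector $v_j$ costs $B$. Under $\theta^{(i)}$, every play of an action other than $v_i$ costs at least $\Delta$.

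**Adversary.** Define a reference law for the observation in each duel.

- If $e_1$ meets itself, the observation is a fair bit.
- If $e_1$ meets some $v_j$, then $e_1$ is reported to win with probability $1-q$. Otherwise the label is erased.
- If $v_j$ meets $v_k$, the law on $(1,0,\bot)$ is $(\frac{1-q}2,\frac{1-q}2,q)$.

As in Appendix A.2, erasures can produce this law whenever each label has true probability at least its reference probability. Under $\theta^{(0)}$ this holds for every duel, since $e^{-B}\le d^{-1/2}\le q$.

Under $\theta^{(i)}$ it holds for every duel that avoids $v_i$. Indeed, for $j,k\ne i$, the action $e_1$ leads $v_j$ by at least $\Delta/2$, so it loses with probability at most $e^{-\Delta/2}=d^{-1/2}\le q$. The rewards of $v_j$ and $v_k$ differ by at most $4\mu\Delta$, so their win probabilities are within $\mu\Delta=q/2$ of $1/2$.

The adversary produces the reference law in all these duels until it has used $E$ erasures. It leaves all other labels intact.

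**Regret.** Let $\mathbb P_0$ be the law of a run in which every observation follows the reference law. Let $Z$ be the number of erasures in that run.

Suppose first that $\mathbb P_0(Z>E)\le1/2$. At most $2T$ actions are ever played, so some $v_i$ is played with $\mathbb P_0$-probability at most $1/8$. With probability at least $3/8$, the reference run avoids $v_i$ and has $Z\le E$. The run under $\theta^{(i)}$ can be coupled to coincide with it on this event. Its expected regret is thus at least $\frac38\cdot2\Delta T\ge\frac34T$.

Suppose instead that $\mathbb P_0(Z>E)>1/2$. Under $\theta^{(0)}$, the number of erasures is distributed as $\min\{Z,E\}$, so its mean is at least $E/2$. Erasures occur only in rounds where some $v_j$ is played, and with conditional probability at most $q$ in each. The expected number of such rounds is therefore at least $E/(2q)$. The expected regret is at least
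$$\frac{BE}{2q}=\Omega\Big(\frac{B\sqrt dE}{\log^{3/2}T}\Big).\qquad∎$$

## D Auxiliary Lemmas

**Lemma D.1** (the pair-selection argument of Di et al., 2025). Suppose $|\langle x,\theta-\theta^*\rangle|\le\rho\|x\|_{\Sigma^{-1}}$ for all $x\in A-A$. Then $(a,b)=\mathrm{Pair}(A,\theta,\Sigma,\rho)$ satisfies
$$2\max_Ar-r(a)-r(b)\le2\rho\|a-b\|_{\Sigma^{-1}} .$$

*Proof.* Let $a^*$ be optimal in $A$. The hypothesis, followed by a comparison of $(a,b)$ with the pair $(a,a^*)$, gives
$$r(a^*)-r(a)\le\langle a^*-a,\theta\rangle+\rho\|a^*-a\|_{\Sigma^{-1}}\le\langle b-a,\theta\rangle+\rho\|a-b\|_{\Sigma^{-1}} .$$
Add the same inequality with $a$ and $b$ exchanged. ∎

**Lemma D.2** (exponential weights; standard). For $N$ experts with losses $Y_t^i\ge0$ and weights $\pi_t(i)\propto\exp(-\lambda\sum_{j<t}Y_j^i)$,
$$\sum_{t,i}\pi_t(i)Y_t^i\le\min_i\sum_tY_t^i+\frac{\log N}\lambda+\frac\lambda2\sum_{t,i}\pi_t(i)(Y_t^i)^2 .$$

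*Proof.* The sum $\sum_t\log\sum_i\pi_t(i)e^{-\lambda Y_t^i}$ telescopes and is at least $-\log N-\lambda\min_i\sum_tY_t^i$. Bound it from above using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\log(1+y)\le y$. ∎

**Lemma D.3** (nearly orthogonal vectors; standard). If $K\ge2$ and $n\mu^2\ge4\log K$, then $\mathbb R^n$ contains $K$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.

*Proof.* Draw the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality and a union bound, the failure probability is at most $K(K-1)e^{-n\mu^2/2}<1$. ∎
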